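# SEMI-SUPERVISED LEARNING ON ARBITRARY GRAPHS: MINIMAX UP TO CONSTANTS IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately, and how quickly, the missing values of a partially labeled graph can be predicted. The target has bounded Laplacian smoothness and the noise level, possibly zero, has a known bound. Labeled vertices are drawn independently from a known distribution, which also weighs the squared error. For every connected weighted graph on $n$ vertices and every $k\le n$, we construct a linear estimator that uses $O(k)$ labels and whose worst-case error is within an absolute constant of the best that any method attains from $k$ labels. The construction is randomized and succeeds with high probability. When the edge weights and sampling probabilities have polynomial range, it solves polylogarithmically many sparse systems and runs in nearly linear time. Nothing is assumed about the geometry, spectrum or eigenvectors of the graph.

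## 1. INTRODUCTION

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and edge weights $W_{xy}>0$. An unknown function $f:V\to\mathbb R$ is observed, possibly with noise, at a random sample of vertices, and is to be predicted everywhere. All we know is that it varies little along the edges. Each graph then has its own learning curve: the smallest worst-case error attainable from $k$ labels with unlimited computation. We ask whether a fast algorithm can follow this curve on every graph.

The question comes from Belkin, Matveeva and Niyogi [2], who wanted two things from regularization on graphs. One was a cost governed by sparse linear systems, with no need for many eigenvectors. The other was an error guarantee governed by the structure of the graph. Their algorithms have the first property. Their guarantee, however, bounds the gap between training and test error through the Fiedler number, and does not say how far the test error is from optimal. It can be far, since Laplacian regularization degenerates on large geometric graphs with few labels [15].

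We show that both goals can be met. With a constant factor more labels, and polylogarithmically many systems of the kind used in [2], our estimator comes within a constant factor of the minimax error. The constants do not depend on the graph, the sampling distribution, the number of labels or the noise level. The algorithm also locates the learning curve, up to the same constants, before it sees a label.

There are two obstacles. First, smooth eigenvectors can be very large at a few vertices, and a label there destabilizes a spectral method. We replace the spectral projection by an operator that reproduces smooth functions equally well but has no such vertices. Second, the error must be corrected at many scales, and fresh labels at each scale would cost an unbounded factor. We prove that one sample can serve all the scales.

Much related work is available. Stability bounds were refined in [9, 16]. Minimax rates are known for graphs with regular eigenvalue growth [11], for random geometric graphs [7] and, in several regimes, for Johnson graphs [3]. The closest general result is that of Pathak, Wainwright and Xiao [18]. For any ellipsoid and random design, they express the minimax risk, up to constants, as a maximization over covariance matrices. Here their estimator would require an optimized $n\times n$ matrix. Least squares on bandlimited functions [4] and its fast graph versions [19] are guaranteed to work when the number of labels exceeds the coherence of the eigenvectors by a logarithmic factor. Section 4 shows that this can be far more than necessary. Multilevel correction with fresh samples from a distribution chosen by the learner appears in [12]. We know of no earlier estimator that is both fast and within constants of minimax on all graphs. Borrowed tools are credited where they are used.

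## 2. REPEATED REGULARIZATION ON GRAPHS

### 2.1. Smoothness and Filters

Fix a probability distribution $\mu>0$ on $V$. Norms and adjoints refer to $\langle f,g\rangle=\sum_x\mu_xf_xg_x$. With $L$ the graph Laplacian, put $\Delta=\mathrm{diag}(\mu)^{-1}L$, so that
$$\mathcal S(f)=\sum_{x\sim y}W_{xy}(f_x-f_y)^2=\langle f,\Delta f\rangle .$$
The size of the instance is measured by $\Gamma=nW_{\max}/(W_{\min}\mu_{\min})$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

For nonempty $A\subseteq V$, let $\Delta_A$ be the principal submatrix of $\Delta$ on $A$, with eigenvalues $\lambda_1(A)\le\lambda_2(A)\le\cdots$. Write $\lambda_2=\lambda_2(V)$ for the Fiedler number. Let $N_A(\lambda)$ count the eigenvalues of $\Delta_A$ that are at most $\lambda$, and define the *mode density*
$$\mathcal D(\lambda)=\max_A N_A(\lambda)/\mu(A).$$
This is a graph counterpart of Landau's sampling density [13].

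We use two smoothers. The first is $J_\lambda=\lambda(\lambda+\Delta)^{-1}$, which is Tikhonov regularization on a fully labeled graph. It is self-adjoint, has nonnegative entries and fixes constants. For the second, let $q=\lceil\log_2\Gamma\rceil$ and
$$\varphi(t)=\Pr\big[\mathrm{Binomial}(2q+1,\tfrac1{1+t})>q\big],\qquad F_{A,\lambda}=\varphi(\Delta_A/\lambda),\qquad F_\lambda=F_{V,\lambda}.$$
This is a polynomial in $(\lambda+\Delta_A)^{-1}$, so applying it takes $O(q)$ solves.

The function $\varphi$ is decreasing and $1-\varphi(t)=\varphi(1/t)$. Markov's inequality gives $\varphi(t)\le2/(1+t)$, and a union bound gives $\varphi(t)\le4^{-q}$ for $t\ge16$. Hence for $T=J_\lambda$, and for $T=F_{A,\lambda}$ when $f$ is supported in $A$,
$$\|T\|\le1,\qquad\|f-Tf\|^2\le\mathcal S(f)/\lambda,\qquad\mathcal S(Tf)\le\lambda\|f\|^2. \tag{1}$$
Moreover
$$\operatorname{tr}F_{A,\lambda}^2\le N_A(16\lambda)+\mu(A). \tag{2}$$

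The *leverage* of an operator $T$ at $x$ is $\mathrm{lev}_T(x)=\sup_{\|f\|\le1}(Tf)(x)^2$, and $\mathrm{lev}(T)$ is its maximum over $x$. We have $\sum_x\mu_x\mathrm{lev}_T(x)=\operatorname{tr}TT^*$.

If $z$ has independent $N(0,1/\mu_x)$ entries, then $(Tz)(x)$ is normal with variance $\mathrm{lev}_T(x)$. So $O(\log\Gamma)$ applications of $T$ estimate all leverages, and the trace, within a factor of 2, except with probability $\Gamma^{-C}$. All estimates below are obtained this way, and in the proofs we condition on their accuracy.

### 2.2. Algorithms

The first algorithm does not use the labels. It filters on subgraphs, discards vertices of high leverage, and shifts its attention to the regions where too much was discarded. The shifting is the multiplicative weights method [1].

**Algorithm 1: Covering** (parameters $0<\kappa\le\lambda$ and $j\ge1$).

Let $\chi(z)=\cos(\pi z/2)$ for $|z|\le1$, and $\chi(z)=0$ otherwise. Start from $p_1=\mathbf 1$. For $s=1,\dots,\tau$, where $\tau=16q$:

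1. Compute $u=J_\kappa p_s$. For integers $i$, put $\psi_i=\chi(\log u-i)$ and $A_i=\{|\log u-i|<3/2\}$. Note that $\sum_i\psi_i^2=1$.
2. Let $F_i=F_{A_i,\lambda}$. Let $A_i'$ be the set of vertices of $A_i$ at which the estimated leverage of $F_i$ is at most $8000j$.
3. Define
$$H_sf=\sum_i\mathbf 1_{A_i'}\,\psi_i\,F_i(\psi_if),\qquad b_s=1-\sum_i\mathbf 1_{A_i'}\,\psi_i^2,\qquad p_{s+1}=p_s\,2^{J_\kappa b_s}.$$

Let $H$ and $b$ be the averages of $H_s$ and $b_s$. If $\max_x(J_\kappa b)(x)>1/5$, *reject*. Otherwise *accept* and return the operator
$$B=\kappa\big(\Delta+\kappa\,\mathrm{diag}(1-b)\big)^{-1}H .$$
Operators are stored as procedures, never as matrices.

**Algorithm 2: Multiscale Regularization** (parameters $k$ and $\sigma\ge0$).

Let $\eta=10^{-3}$, and let $C_1\ge1$ be the absolute constant of Proposition 4 below. We use $K=\lceil C_1k/\eta^2\rceil$ labeled examples $(X_i,Y_i)$, with mean label $\bar y$. Put $\delta_x=\mathbf 1_{\{x\}}/\mu_x$ and
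$$\mathrm{res}(g)=\frac1K\sum_i\big(Y_i-g(X_i)\big)\,\delta_{X_i}.$$

1. Find $\hat\lambda\in[\lambda_2/2,\lambda_2]$ by inverse iteration from a random start. If $\sigma^2\ge k/\hat\lambda$, set $\omega=k/\sigma^2$, return $\bar y$ and stop.

2. Let $a_\ell=40(5/4)^\ell$, and let $h\ge0$ be least with $a_h\ge\min\{k,3\log\Gamma\}$. Start from $\omega=\min\{e^{a_h}\hat\lambda,\;k/\sigma^2\}$ and halve $\omega$ until two tests are passed:
   - $\sigma^2$ times the estimate of $\operatorname{tr}F_\omega^2$ is at most $k/(2\omega)$.
   - For each $\ell<h$, Algorithm 1 accepts with $\lambda=\omega e^{-a_\ell}$, $\kappa=\omega e^{-2a_\ell}$ and $j=17k/a_\ell$. Call its output $B_\ell$.

3. Let $Q_hf=\langle f,\mathbf 1\rangle\mathbf 1$. With $\nu_\ell=\omega e^{-3a_\ell}$, define for $\ell<h$
$$Q_\ell=B_\ell+(I-B_\ell)J_{\nu_\ell}Q_{\ell+1}.$$
Put $r=\lfloor a_h\rfloor$. For $1\le t\le r$, let $P_t=Q_\ell$ with $\ell$ least such that $a_\ell\ge t$. Let $P_{r+1}=Q_h$.

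4. Let $\Phi_t=F_{\lambda}$ with $\lambda=\eta^2e^{-4t}\omega/C_1$. Start from $g_r=\bar y$, and for $t=r,\dots,1$ compute
$$g_{t-1}=P_t\Phi_t\big[g_t+P_t^*\,\mathrm{res}(g_t)\big].$$
Return $\hat f=g_0$.

Steps 2 and 3 do not involve the sample. Every round of step 4 uses the same $K$ labels.

## 3. THEORETICAL ANALYSIS

We state the results here and prove them in the Appendix.

The examples are independent and identically distributed, with $X_i\sim\mu$, $\mathbb E[Y_i\mid X_i]=f(X_i)$ and $\mathrm{Var}(Y_i\mid X_i)\le\sigma^2$. Our benchmark is the minimax risk
$$R_k(\sigma)=\inf_{\tilde f}\ \sup_{\mathcal S(f)\le1}\mathbb E\|\tilde f-f\|^2$$
for $k$ examples with $N(0,\sigma^2)$ noise. The infimum is over all estimators, which may know $G$, $\mu$ and $\sigma$. The normalization $\mathcal S(f)\le1$ is a choice of units for the labels.

**Theorem 1 (Optimality of Multiscale Regularization).** *There is an absolute constant $C$ with the following property. Let $G$ be a connected weighted graph, and let $\mu>0$, $\sigma\ge0$ and $1\le k\le n$. Algorithm 2 uses at most $Ck$ labels. With probability at least $1-1/n$ over its internal randomness, it solves $O(\log^6\Gamma)$ symmetric diagonally dominant systems on subgraphs of $G$, and gives an estimator, linear in the labels, such that*
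$$\sup_{\mathcal S(f)\le1}\mathbb E\|\hat f-f\|^2\le C/\omega\qquad\text{and}\qquad1/\omega\le C\,R_k(\sigma).$$
*The same bounds hold when the systems are solved approximately, in a total of $|E|\log^{O(1)}\Gamma$ arithmetic operations.*

No logarithm appears in the error or in the number of labels. The theorem gives $R_K(\sigma)/C\le1/\omega\le CR_k(\sigma)$, so $\omega$ tells us in advance what the labels will be worth. If halving the sample changes the minimax risk by at most a fixed factor, as it does for polynomial rates, the extra labels can be traded for a larger constant in the error.

The proof rests on three propositions. The first says that the minimax risk limits the mode density, and limits it more strongly at lower frequencies.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that, with $R=R_k(\sigma)$ and $k\le n$:*

*(i) $\mathcal D(c_0e^{-a}/R)\le\max\{16,\,17k/a\}$ for all $a>0$;*

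*(ii) $\sigma^2N_V(c_0/R)\le16kR$;*

*(iii) $1/\lambda_2\le\min\{2^k,\Gamma^3\}\,R$.*

The second turns a bound on the density, which is an average over regions, into a bound on the leverage at every vertex.

**Proposition 3.** *If $\mathcal D(16\lambda)\le j$, Algorithm 1 accepts. Whenever it accepts, $\|B\|\le2$, $\mathrm{lev}(B)\le Cj$, and for all $f$,*
$$\|f-Bf\|^2\le400\Big(\frac{\mathcal S(f)}\kappa+\frac\kappa\lambda\|f\|^2\Big).$$

The third removes the term $\|f\|^2$, which smoothness does not control.

**Proposition 4.** *There is an absolute constant $C_1$ such that the operators of step 3 satisfy, for $1\le t\le r+1$ and all $f$,*
$$\|P_t\|\le4,\qquad\mathrm{lev}(P_t)\le C_1k/t,\qquad\|f-P_tf\|^2\le C_1e^{4t}\,\mathcal S(f)/\omega .$$

With fresh labels, round $t$ would need about $k/t$ of them, and these numbers do not sum to $O(k)$. This is why the sample is reused.

Other smoothness matrices, such as powers and exponentials of the Laplacian, are also proposed in [2]. One further estimator handles them together. Let $\Pi_\lambda$ be the spectral projection of $\Delta$ onto $[0,\lambda]$.

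**Proposition 5.** *There is an absolute constant $C$ such that the following holds. Let $\lambda>0$, $0<\varepsilon<1/2$ and $j\ge\mathcal D(C\lambda)$. From $Cj\log(1/\varepsilon)$ labels and $\log^{O(1)}(\Gamma/\varepsilon)$ solves one obtains, with probability at least $1-1/n$, an estimator such that for every $f$,*
$$\mathbb E\|\hat f-f\|^2\le4\|f-\Pi_\lambda f\|^2+\varepsilon\|f\|^2+\sigma^2N_V(C\lambda)/j .$$
*Conversely, any estimator with this guarantee for $\sigma=0$ and $\varepsilon=1/8$ needs more than $\mathcal D(\lambda/16)/2$ labels.*

For instance, the first term is at most $4\lambda^{-p}\langle f,\Delta^pf\rangle$ for every $p>0$ at once. We do not claim that this is minimax for $p\ne1$.

For classification, linearity and Markov's inequality give the following.

**Corollary 6.** *Suppose that $f$ takes the values $\pm1$, the labels are noiseless, and the edges between the two classes have total weight $w$. On the event of Theorem 1, the expected $\mu$-measure of the vertices misclassified by the sign of $\hat f$ is at most $Cw\,R_k(0)$.*

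## 4. EXAMPLES

**Averaging is not enough.** Call an estimator an *averaging rule* if each prediction is a convex combination of the labels, with coefficients that do not depend on the label values. Examples are harmonic interpolation [22] with any edge weights, nearest neighbors and normalized heat kernel smoothing.

Take the cube $\{\pm1\}^d$ with uniform $\mu$, scaled so that the characters of degree $i$ have eigenvalue $i$, and let $\sigma=0$. Each coordinate function has $\mathcal S=1$. Averaged over these $d$ targets, an averaging rule with $K\le e^{d/8}$ labels has error at least
$$\mathbb E\big(1-\max_i\,x\cdot X_i/d\big)^2\ge1/4,$$
because $\mathbb E\max_ix\cdot X_i\le\sqrt{2d\log K}$.

On the other hand, the polynomials of degree at most $d/100$ have dimension at most $e^{0.06d}$. Subtract the first label and estimate their coefficients by sample means. This gives $R_k(0)\le100/d+2e^{0.06d}/(k-1)$. For $k=\lceil e^{d/10}\rceil$ and large $d$, Algorithm 2 therefore has error $O(1/d)$, while every averaging rule with the same labels has error at least $1/4$.

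**Coherence overstates the number of labels.** Collapse the cube by Hamming weight. The result is a weighted path with binomial $\mu$ and eigenvalues $0,1,\dots,d$. The $i$-th normalized eigenfunction has square $\binom di$ at the endpoints. So for an integer $\lambda$, the conditions of [4, 19] call for at least of the order of $\binom d\lambda$ labels drawn from $\mu$.

The logarithmic Sobolev inequality on the cube [8], $\mathrm{Ent}(f^2)\le2\mathcal S(f)$, gives $\lambda_1(A)\ge\frac12\log(1/\mu(A))$. Hence $\mathcal D(\lambda)\le(\lambda+1)e^{2\lambda}$, and the number of labels in Proposition 5 does not depend on $d$.

## 5. CONCLUSIONS

For squared error and bounded Laplacian smoothness, fast computation costs only constant factors in accuracy and in labels, whatever the graph. Sparse Tikhonov systems suffice, provided they are combined across regions and scales.

Our constants are very large and we have run no experiments. We also assume that the noise bound is known and that the test distribution equals the sampling distribution. Removing these assumptions while keeping the running time is a natural next problem.

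## APPENDIX: PROOFS

### A.1. Proof of Proposition 2

Let $u_1,u_2,\dots$ be orthonormal eigenfunctions of $\Delta_A$, in order and extended by zero. Take $f=\sum_{i\le m}\theta_iu_i$ with $\theta$ uniform on the unit sphere.

If $k_A$ sample points fall in $A$, the law of the labels depends on $\theta$ only through its projection on a subspace of dimension at most $k_A$. The remaining component is symmetric given the data. So every estimator has
$$\mathbb E\|\tilde f-f\|^2\ge\mathbb E(1-k_A/m)_+ . \tag{3}$$
Since $\mathcal S(f)\le\lambda_m(A)$, rescaling gives
$$R\lambda_1(A)\ge(1-\mu(A))^k,\qquad\text{and}\qquad R\lambda_m(A)\ge\tfrac12\ \text{ if }m\ge2k\mu(A). \tag{4}$$

**Part (iii).** Subtract a median from a Fiedler eigenfunction. Its positive or its negative part has Rayleigh quotient at most $\lambda_2$ and support of measure at most $1/2$. So (4) gives $1/\lambda_2\le2^kR$.

Applied to a lightest vertex, (4) gives $R\ge\mu_{\min}/(4nW_{\max})$, since $k\le n$. Summing along paths gives $1/\lambda_2\le n/W_{\min}$. Thus $1/(\lambda_2R)\le4n\Gamma\le\Gamma^3$.

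**Part (ii).** Assume $\sigma>0$, and take $A=V$ and $m=N_V(\lambda)$. Consider the functions $\beta\sum_{i\le m}\pm u_i$ with $\beta^2=\min\{1/(m\lambda),\sigma^2/(4k)\}$. They satisfy $\mathcal S\le1$, and changing one sign changes the law of the sample by Kullback–Leibler divergence at most $1/2$.

Assouad's method [21], which tests each sign separately, gives $R\ge m\beta^2/4$. For $\lambda=c_0/R$ with $c_0\le1/16$, this forces $m\sigma^2\le16kR$.

**Part (i).** Let $m=N_A(\lambda)$, and suppose that $\alpha=\mu(A)/m<1/16$. Put $s=k\alpha$. It suffices to prove
$$\lambda R\ge ce^{-17s}, \tag{5}$$
since for $\lambda=c_0e^{-a}/R$ and $c_0\le c$ this gives $1/\alpha\le17k/a$.

We use the radial projection of the spectral embedding, as in [14]. Let $U=(u_1,\dots,u_m)$, let $\bar U_x=U_x/|U_x|$ where $U_x\ne0$, and let $\pi_x=\mu_x|U_x|^2/m$. For vector-valued functions, $\mathcal S$ and $\|\cdot\|^2$ are summed over coordinates. Then $\mathcal S(U)\le m\lambda$, and
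$$\mathbb E_{x\sim\pi}(\bar U_x\cdot z)^2=|z|^2/m\quad\text{for all }z. \tag{6}$$

Define the bumps $f_x(y)=(|\bar U_x\cdot U_y|-|U_y|/2)_+$, with supports $A_x\subseteq A$. By (6), a fixed vertex lies in $A_x$ with $\pi$-probability at most $4/m$. Hence $\mathbb E_\pi\mu(A_x)\le4\alpha$, and the set $\mathcal G=\{x:\mu(A_x)\le8\alpha\}$ has $\pi(\mathcal G)\ge1/2$.

Next,
$$(f_x(y)-f_x(y'))^2\le2\big(\bar U_x\cdot(U_y-U_{y'})\big)^2+\tfrac12|U_y-U_{y'}|^2\,\mathbf 1[\,y\in A_x\text{ or }y'\in A_x\,],$$
so $\mathbb E_\pi\mathcal S(f_x)\le6\lambda$. For $x\in\mathcal G$, (4) and $(1-8\alpha)^k\ge e^{-16s}$ give
$$\frac m{16}\,\pi\{y:|\bar U_x\cdot\bar U_y|>\tfrac34\}\le\|f_x\|^2\le Re^{16s}\mathcal S(f_x).$$
Combining this with (6), for each integer $p\ge1$ we get
$$\sum_{x,y\in\mathcal G}\pi_x\pi_y(\bar U_x\cdot\bar U_y)^{2p}\le\frac\zeta m,\qquad\zeta=96\lambda Re^{16s}+(3/4)^{2p-2}. \tag{7}$$

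Now let $\Theta_x=|U_x|\,\bar U_x^{\otimes p}$, with $\Theta_x=0$ where $U_x=0$. Since $1-z^p\le p(1-z)$ on $[-1,1]$, we have $\mathcal S(\Theta)\le pm\lambda$.

Expand $\Theta=\sum_iu_i\beta_i$ in all the eigenfunctions of $\Delta_A$, with vector coefficients $\beta_i$. Let $P$ be the orthogonal projection on the span of the $\beta_i$ with $i<2k\mu(A)=2sm$. By (4), $\|(I-P)\Theta\|^2\le2Rpm\lambda$.

The left side of (7) is the squared Frobenius norm of $\Sigma=\sum_{x\in\mathcal G}\pi_x\bar U_x^{\otimes p}(\bar U_x^{\otimes p})^T$. Therefore
$$\sum_{x\in\mathcal G}\mu_x|P\Theta_x|^2=m\operatorname{tr}(P\Sigma)\le m\sqrt{2s\zeta}.$$
Adding the two bounds and dividing by $m$,
$$\tfrac12\le\pi(\mathcal G)\le2p\lambda R+\sqrt{2s\zeta}.$$
Choose $p\le C(1+s)$ with $2s(3/4)^{2p-2}\le1/32$. Then either $2p\lambda R\ge1/4$ or $192s\lambda Re^{16s}\ge1/32$. Both imply (5). ∎

### A.2. Proof of Proposition 3

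Write $J=J_\kappa$. We use only that $A_i$ contains the support of $\psi_i$ and lies in $\{|\log u-i|<2\}$.

**Acceptance.** Suppose that $\mathcal D(16\lambda)\le j$. By (2), $\operatorname{tr}F_i^2\le2j\mu(A_i)$. Discarded vertices have leverage above $4000j$, so $\mu(A_i\setminus A_i')\le\mu(A_i)/2000$. Each vertex lies in at most four sets $A_i$. Hence
$$\langle p_s,Jb_s\rangle=\langle u,b_s\rangle\le\sum_i\frac{e^{i+1}\mu(A_i)}{2000}\le\frac{4e^3}{2000}\langle u,\mathbf 1\rangle\le0.041\,\langle p_s,\mathbf 1\rangle .$$
Since $2^z\le1+z$ on $[0,1]$, it follows that $\langle p_{\tau+1},\mathbf 1\rangle\le e^{0.041\tau}$. But $p_{\tau+1}=2^{\tau Jb}$, so at every vertex
$$Jb\le\frac{0.041}{\log2}+\frac{\log_2(1/\mu_{\min})}\tau\le\frac18 .$$

**Norm and leverage.** From now on we assume only that $Jb\le1/4$. Let $Mf=J(bf)$. Its norm on $\ell^\infty$ is at most $1/4$. Also $(Mf)^2\le(Jb)\,J(bf^2)\le J(f^2)/4$, so $\|M\|\le1/2$. We can therefore write $B=(I-M)^{-1}JH$.

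By Cauchy–Schwarz, pointwise,
$$(H_sf)^2\le\sum_i\mathbf 1_{A_i'}\big(F_i(\psi_if)\big)^2 .$$
As $\sum_i\|\psi_if\|^2=\|f\|^2$, this gives $\|H_s\|\le1$ and $\mathrm{lev}(H_s)\le16000j$. The operator $J$ contracts both norms, so $\|B\|\le2$ and $\mathrm{lev}(B)\le Cj$.

**Cost of localization.** We combine the IMS localization formula [5] with a Hardy inequality built from the square root of a supersolution, as in [10]. Put $v=\sqrt u$. Since $\Delta u=\kappa(p_s-u)\ge-\kappa u$,
$$\sum_yW_{xy}\Big(1-\frac{v_y}{v_x}\Big)^2=2\frac{(Lv)_x}{v_x}-\frac{(Lu)_x}{u_x}\le2\frac{(Lv)_x}{v_x}+\kappa\mu_x .$$
Edge by edge, the arithmetic–geometric mean inequality gives $\sum_xf_x^2(Lv)_x/v_x\le\mathcal S(f)$. Thus
$$\sum_xf_x^2\sum_yW_{xy}(1-v_y/v_x)^2\le2\mathcal S(f)+\kappa\|f\|^2 .$$

The unit vectors $\Psi_x=(\psi_i(x))_i$ satisfy
$$|\Psi_x-\Psi_y|\le\min\{\sqrt2,\ \pi|\log(v_y/v_x)|\}\le2\pi|1-v_y/v_x| .$$
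Using $|f_xf_y|\le(f_x^2+f_y^2)/2$, we conclude that
$$\sum_i\mathcal S(\psi_if)=\mathcal S(f)+\sum_{x\sim y}W_{xy}f_xf_y|\Psi_x-\Psi_y|^2\le41\,\mathcal S(f)+20\kappa\|f\|^2. \tag{8}$$

**Approximation.** We have $(1-b_s)f-H_sf=\sum_i\mathbf 1_{A_i'}\psi_i(I-F_i)(\psi_if)$. By Cauchy–Schwarz and (1), its squared norm is at most the right side of (8) divided by $\lambda$. The same holds for the average over $s$. Finally,
$$(I-M)(f-Bf)=(f-Jf)+J\big[(1-b)f-Hf\big].$$
Therefore
$$\|f-Bf\|^2\le8\Big[\frac{\mathcal S(f)}\kappa+\frac{41\,\mathcal S(f)+20\kappa\|f\|^2}\lambda\Big],$$
and $\kappa\le\lambda$ gives the claim. ∎

### A.3. Proof of Proposition 4

Put $D_\ell=(I-B_\ell)J_{\nu_\ell}$. Proposition 3 and (1) give $\|D_\ell\|^2\le800e^{-a_\ell}\le1/4$. Hence $\|Q_\ell\|\le2+\frac12\|Q_{\ell+1}\|$, and so $\|Q_\ell\|\le4$.

Writing $Q_\ell=B_\ell(I-J_{\nu_\ell}Q_{\ell+1})+J_{\nu_\ell}Q_{\ell+1}$ shows that
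$$\mathrm{lev}(Q_\ell)^{1/2}\le5\,\mathrm{lev}(B_\ell)^{1/2}+\mathrm{lev}(Q_{\ell+1})^{1/2}.$$
Here $\mathrm{lev}(B_\ell)\le Ck/a_\ell$ and $\mathrm{lev}(Q_h)=1\le40k/a_h$. Summing a geometric series gives $\mathrm{lev}(Q_\ell)\le Ck/a_\ell$.

We show by downward induction that
$$\|f-Q_\ell f\|\le6\,(\mathcal S(f)/\nu_\ell)^{1/2}.$$
For $\ell=h$ this holds because $\nu_h\le e^{-a_h}\omega\le\lambda_2$. For $\ell<h$, use
$$I-Q_\ell=(I-B_\ell)(I-J_{\nu_\ell})+D_\ell(I-Q_{\ell+1}).$$
The first term contributes at most $3(\mathcal S(f)/\nu_\ell)^{1/2}$. So does the second, because $\nu_\ell/\nu_{\ell+1}=e^{3a_\ell/4}$ and $800e^{-a_\ell/4}\le1/4$.

The level $\ell$ assigned to $t\le r+1$ satisfies $t/2\le a_\ell\le40+5t/4$, and the proposition follows. ∎

### A.4. Reusing the Sample

For a random vector $g$, write $\|g\|_*=(\mathbb E\|g\|^2)^{1/2}$. Say that $g$ has *degree at most $m$* if it is a sum of square-integrable terms, each depending on at most $m$ of the examples. The next lemma is an analogue, for independent variables, of the standard bounds on creation, annihilation and number operators [17].

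**Lemma 7.** *Let $Z_1,\dots,Z_K$ be centered random operators, where $Z_i$ is a fixed function of the $i$-th example. Suppose that $\|Z_i\|\le\beta$, and that $\mathbb EZ_i^*Z_i$ and $\mathbb EZ_iZ_i^*$ have norm at most $v/K$. If $g$ has degree at most $m-1$, then $g'=\sum_iZ_ig$ has degree at most $m$, and*
$$\|g'\|_*\le\big(2\sqrt{mv}+m\beta\big)\,\|g\|_* .$$

*Proof.* The claim about the degree is immediate. Let $\mathbb E_i$ integrate out the $i$-th example, and put $\partial_i=I-\mathbb E_i$. By the Hoeffding decomposition [6], $\sum_i\|\partial_ig\|_*^2\le m\|g\|_*^2$, and likewise for $g'$.

Since $Z_i$ is centered, $\mathbb E\langle\mathbb E_ig',Z_i\mathbb E_ig\rangle=0$. Hence
$$\|g'\|_*^2=\sum_i\mathbb E\Big[\langle\partial_ig',Z_i\mathbb E_ig\rangle+\langle Z_i^*\mathbb E_ig',\partial_ig\rangle+\langle\partial_ig',Z_i\partial_ig\rangle\Big].$$
By independence, $\sum_i\|Z_i\mathbb E_ig\|_*^2\le v\|g\|_*^2$ and $\sum_i\|Z_i^*\mathbb E_ig'\|_*^2\le v\|g'\|_*^2$. By Cauchy–Schwarz, the three sums are at most $\sqrt{mv}$, $\sqrt{mv}$ and $m\beta$ times $\|g\|_*\|g'\|_*$. ∎

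### A.5. Proof of Theorem 1

**The value of $\omega$.** Write $R=R_k(\sigma)$. By Proposition 2(ii), $\sigma^2/k\le16R$. If the algorithm stops in step 1, its error is at most $2/\lambda_2+\sigma^2/K\le3/\omega\le48R$. Assume from now on that it does not.

By Proposition 2(ii) and (iii), the initial value of $\omega$ is at least $1/(16R)$. We claim that both tests are passed once $16\omega\le c_0/R$, where we take $c_0\le1/16$.

For the first test, (2) gives
$$\sigma^2\operatorname{tr}F_\omega^2\le2\sigma^2N_V(c_0/R)\le32kR\le k/(8\omega).$$
For the second, $a_\ell<k$ when $\ell<h$, so Proposition 2(i) gives $\mathcal D(16\omega e^{-a_\ell})\le17k/a_\ell$, and Proposition 3 applies.

The final value of $\omega$ therefore satisfies
$$\omega\ge c_0/(32R),\qquad\sigma^2\operatorname{tr}F_\omega^2\le k/\omega. \tag{9}$$

**The error recursion.** Let $\mathcal S(f)\le1$. Define
$$\hat Ng=\frac1K\sum_ig(X_i)\delta_{X_i},\qquad\xi=\frac1K\sum_i(Y_i-f(X_i))\delta_{X_i}.$$
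Then $\mathbb E\hat N=I$ and $\mathrm{res}(g)=\hat N(f-g)+\xi$. Proposition 4, (1) and the choices of $K$ and $\Phi_t$ give
$$\|\Phi_t(I-P_t^*)\|=\|(I-P_t)\Phi_t\|\le\eta,\qquad\|P_t^*\delta_x\|^2\le\eta^2K/t. \tag{10}$$

Put $d_t=f-P_t\Phi_tf$ for $t\le r$, and $d_{r+1}=f-P_{r+1}f$. Then $\|d_t\|\le Ce^{2t}/\sqrt\omega$.

Substitution in step 4 shows that $f-g_{t-1}=d_t+P_tw_t$. Here $w_{r+1}=z_{r+1}=P_{r+1}f-\bar y$, and for $t\le r$ we have $w_t=z_t+T_tw_{t+1}$, where
$$T_t=\Phi_t(I-P_t^*\hat N)P_{t+1},\qquad z_t=\Phi_t(I-P_t^*\hat N)d_{t+1}-\Phi_tP_t^*\xi .$$
Thus
$$f-\hat f=d_1+P_1\sum_{s=1}^{r+1}T_1\cdots T_{s-1}\,z_s. \tag{11}$$

**The source terms.** Each $z_s$ has degree at most 1. Let $s\le r$. By (10), the first term of $z_s$ has mean of norm at most $\eta\|d_{s+1}\|$ and variance at most $\eta^2\|d_{s+1}\|^2$.

Since $\varphi$ is decreasing, (9) bounds the second term:
$$\|\Phi_sP_s^*\xi\|_*^2\le\frac{\sigma^2}K\operatorname{tr}(P_s\Phi_s^2P_s^*)\le\frac{16\sigma^2}K\operatorname{tr}F_\omega^2\le\frac{16}\omega .$$
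Also $\|z_{r+1}\|_*^2\le(\|d_{r+1}\|^2+\sigma^2)/K$, and $\sigma^2\le k/\omega$. So $\|z_s\|_*\le Ce^{2s}/\sqrt\omega$ for all $s$.

**The products.** Write $T_t=\Phi_t(I-P_t^*)P_{t+1}-\sum_i(U_i-\mathbb EU_i)$, where
$$U_ig=\frac1K(P_{t+1}g)(X_i)\,\Phi_tP_t^*\delta_{X_i},\qquad U_i^*g=\frac1K(P_t\Phi_tg)(X_i)\,P_{t+1}^*\delta_{X_i}.$$
The deterministic part has norm at most $4\eta$. By (10), $\|U_i\|\le\eta^2/t$, and both $K\,\mathbb E\|U_ig\|^2$ and $K\,\mathbb E\|U_i^*g\|^2$ are at most $16\eta^2\|g\|^2/t$. So Lemma 7 applies with $\beta=2\eta^2/t$ and $v=16\eta^2/t$.

In the $s$-th term of (11), each $T_t$ acts on a vector of degree at most $s-1$. It therefore multiplies $\|\cdot\|_*$ by at most
$$4\eta+8\eta\sqrt{s/t}+2\eta^2s/t\le14\eta\,s/t .$$
Some of these factors may exceed 1, but their product over $t<s$ is
$$(14\eta)^{s-1}\,\frac{s^s}{s!}\le(14\eta)^{s-1}e^s .$$
Since $14\eta e^3<1/2$, the bounds on the terms of (11) sum geometrically. We obtain $\|f-\hat f\|_*\le C/\sqrt\omega$. Together with (9), this proves both inequalities.

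**Number of solves.** In Algorithm 1, $1\le u\le2^\tau$, so each round has $O(\log\Gamma)$ nonempty sets $A_i$. A call takes $O(\log^4\Gamma)$ solves, and applying $B$ or $B^*$ takes $O(\log^3\Gamma)$.

We have $h=O(\log\log\Gamma)$ and $r=O(\log\Gamma)$. Predicting the first label everywhere shows that $R\le2/\lambda_2+\sigma^2$, so $\omega$ is halved $O(\log\Gamma)$ times. The total is $O(\log^6\Gamma)$ solves.

After multiplication by $\mathrm{diag}(\mu)$, each system is a principal submatrix of $L$ plus a nonnegative diagonal. A union bound over the random estimates gives the stated probability.

**Approximate solves.** We use the solver of [20]. After a randomized preprocessing of a symmetric diagonally dominant matrix with $m$ nonzero entries, it solves any consistent system to relative accuracy $\varepsilon$, in the norm defined by the matrix. It takes time $m\log^{O(1)}n\,\log(1/\varepsilon)$, and its failure probability can be made polynomially small.

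All frequencies that we use are within a factor $\Gamma^{O(1)}$ of $\lambda_2$, and so is $\|\Delta\|$. Apart from its comparisons, the computation therefore consists of $\log^{O(1)}\Gamma$ vector operations, each of which amplifies errors by at most $\Gamma^{O(1)}$.

Every comparison has slack in the proofs above. The sets $A_i$ need only satisfy two inclusions, leverages and traces are needed only within a factor of 2, and the threshold $1/5$ may be anywhere between $1/8$ and $1/4$.

The estimator commutes with adding a constant to the labels, so we first subtract $\bar y$. Accuracy $\varepsilon=\exp(-\log^{O(1)}\Gamma)$ then reproduces a valid exact run to within $\Gamma^{-C}\max_i|Y_i-\bar y|$, for any fixed $C$. Since
$$\mathbb E\max_i|Y_i-\bar y|^2\le K(1/\lambda_2+\sigma^2)\le\Gamma^{O(1)}/\omega,$$
the error bound is preserved. ∎

### A.6. Proof of Proposition 5

Increase $q$, if necessary, so that $16^{-q}\le\varepsilon/8$, and let $\Phi=F_{16\lambda}$. Then
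$$\|f-\Phi f\|^2\le\|f-\Pi_\lambda f\|^2+\tfrac\varepsilon8\|f\|^2 .$$
Run Algorithm 1 with $\kappa=16\cdot10^4\lambda$ and with $16\cdot10^8\lambda$ in place of $\lambda$. By Proposition 3 and (1), it accepts and $\|(I-B)\Phi\|^2\le1/8$.

Start from $g=0$ and repeat the update $g'=\Phi[g+B^*\mathrm{res}(g)]$, each time with a fresh batch of size $K=\lceil\max\{4\,\mathrm{lev}(B),16j\}\rceil$, using the bound $Cj$ of Proposition 3 for $\mathrm{lev}(B)$. Given $g$, the new error has mean $(f-\Phi f)+\Phi(I-B^*)(f-g)$. Its variance is at most $\frac14\|f-g\|^2+4\sigma^2\operatorname{tr}\Phi^2/K$. By (2),
$$\mathbb E\|f-g'\|^2\le\tfrac12\|f-g\|^2+2\|f-\Phi f\|^2+\frac{\sigma^2N_V(256\lambda)}{2j}.$$
After $\lceil\log_2(2/\varepsilon)\rceil$ updates we have the stated bound.

For the converse, suppose that $k\le\mathcal D(\lambda/16)/2$ labels are used. Choose $A$ with $m=N_A(\lambda/16)\ge2k\mu(A)$. The random unit function in (3) satisfies $\|f-\Pi_\lambda f\|^2\le\mathcal S(f)/\lambda\le1/16$. The guarantee would bound the error by $3/8$, whereas (3) shows that it is at least $1/2$. ∎
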